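\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,parskip}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fs}{\hat f_{\mathrm{stack}}}
\newcommand{\fb}{\hat f_{\mathrm{best}}}
\newcommand{\sdf}{\mathrm{sdf}}

\title{Pure Noise Is Least Favorable for Stacked Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Klusowski and Tan showed that a stack of nested least squares models has smaller risk than the model chosen by AIC or BIC, provided successive models differ by enough dimensions. Their bound on the improvement decays as the signal grows. We ask at which signal the improvement is actually smallest. For equally spaced models satisfying their condition, the answer is the zero signal, as long as selection stops well short of the largest model. More precisely, the improvement at any regression function is at least the expected pure-noise improvement on the models that selection leaves unused. This gives a sharp, explicit lower bound of order $\sigma^2/n$ that does not depend on the signal strength. The same argument gives a sharp lower bound on the search degrees of freedom of Mallows's $C_p$. We also show that the spacing condition is necessary for uniform domination. Nevertheless, with mild shrinkage and enough unused models, stacking beats AIC by a fixed multiple of $\sigma^2/n$ even when regressors enter one at a time. The corresponding statement for BIC is false.
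\end{abstract}

\section{Introduction}

Given regression fits $\hat\mu_1,\dots,\hat\mu_M$ of increasing complexity, one can report the fit preferred by an information criterion, or one can \emph{stack} the fits with nonnegative weights \citep{wolpert,breiman}. A single model is easier to interpret, so it is useful to know how much accuracy is certain to be lost by choosing it.

For nested least squares models, \citet{ckt} constructed a stacked estimator with a shrinkage parameter $\tau\in(0,2)$. They proved that it has strictly smaller risk than the selected model whenever successive dimensions differ by at least $4/(2-\tau)$. They interpret the improvement as a James--Stein effect. Like that effect, their lower bound is largest at $f=0$, and it is of order $n^{-2}$ for a fixed nonzero regression function $f$.

In this paper we ask which signal is \emph{least} favorable to stacking. We keep their estimator unchanged and find the following.
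\begin{enumerate}[(i)]
\item For equally spaced models satisfying their condition, the least favorable signal is $f=0$, up to an exponentially small term. All that is required of $f$ is that the last several models add little signal. The improvement is then at least an explicit constant times $\sigma^2/n$, and the constant is sharp.
\item In the same sense, and for every common spacing, $f=0$ minimizes the search degrees of freedom of the selected model.
\item The threshold $4/(2-\tau)$ is exact, both for (i) and for uniform domination. Below it, AIC and BIC behave differently. Stacking with $\tau\le1/3$ retains a gain of order $\sigma^2/n$ over AIC, even with one new regressor per model, but it can lose to BIC however many models are left unused.
\end{enumerate}

Thus part of the benefit of stacking does not fade with the signal. It arises where selection is undecided between two models, and stacking softens the jump from one to the other. Our main tool is a comparison inequality showing that adding signal cannot lower the rate of such jumps out of any given model.

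\section{Preliminaries}

We observe $y_i=f(\mathbf x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with a fixed design, known $\sigma$, and independent standard normal errors. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the empirical norm and inner product, normalized by $1/n$, and $|\cdot|$ for the Euclidean norm. The density of the central $\chi^2_D$ distribution is $p_D$, and $\phi$ is the standard normal density.

\subsection{Nested Regression Models}

Fix nested linear spaces of dimensions $0=d_0<d_1<\dots<d_M\le n$. Let $\hat\mu_k$ and $f_k$ be the projections of $y$ and $f$ onto the $k$-th space, and let $R_k=\|y-\hat\mu_k\|^2$. We call $\Delta_k=d_k-d_{k-1}$ the $k$-th \emph{gap}. The models have \emph{common gap} $\Delta$ if $d_k=k\Delta$ for all $k$.

\subsection{The Two Estimators}

For $t>0$, let $\hat m(t)$ be the smallest minimizer of $R_k+t\sigma^2d_k/n$ over $0\le k\le M$. It is nonincreasing in $t$. Fix $\lambda>0$, and put $\hat m=\hat m(\lambda)$ and $\fb=\hat\mu_{\hat m}$. The choice $\lambda=2$ gives AIC or $C_p$, and $\lambda=\log n$ gives BIC.

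Throughout, $0<\tau<2$ and $\tau\le\lambda$. The stacked model is
\begin{equation}\label{eq:stack}
\fs=\sum_{k=1}^M(\hat\mu_k-\hat\mu_{k-1})(1-\tau\hat\gamma_k)\one(\hat\gamma_k<1/\lambda),
\qquad
\hat\gamma_k=\frac{\sigma^2}{n}\min_{k\le i\le M}\max_{0\le j<k}\frac{d_i-d_j}{R_j-R_i}.
\end{equation}
\citet[Theorem 5.2]{ckt} derive this formula by minimizing a penalized empirical risk over nonnegative weights. We take it as the definition. Our object of study is the \emph{gain}
\[
G_M(f)=\frac{n}{\sigma^2}\Big(\E\|f-\fb\|^2-\E\|f-\fs\|^2\Big).
\]

\section{Main Results}

For a common gap $\Delta$, define
\begin{equation}\label{eq:g}
g_m=\tau\Delta\,\E\bigg[\Big(2-\frac{\tau m\Delta}{\chi^2_{m\Delta}}\Big)\one\big(\chi^2_{m\Delta}>\lambda m\Delta\big)\bigg]>0,
\qquad \Gamma_L=\sum_{m=1}^Lg_m,\qquad\Gamma_0=0.
\end{equation}
The number $\Gamma_L$ turns out to be the gain from stacking $L$ models fitted to pure noise. Our main result says that, whatever the signal, stacking gains at least this much from the $M-\hat m$ models beyond the selected one.

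\begin{theorem}\label{thm:main}
For every common gap $\Delta$, we have $G_M(0)=\Gamma_M$. If $\Delta\ge4/(2-\tau)$, then for every $f$,
\begin{equation}\label{eq:main}
G_M(f)\ \ge\ \E\big[\Gamma_{M-\hat m}\big].
\end{equation}
\end{theorem}

For $\lambda>1$ the terms $g_m$ decay geometrically, so only the last few models matter in \eqref{eq:main}. For $1\le L\le M$, let
\[
\mathcal F_L=\Big\{f:\ \|f_M-f_{M-L}\|^2\le\frac{\lambda-1}{4}\,\frac{\sigma^2L\Delta}{n}\Big\}.
\]
This class places no restriction on the size or ordering of the first $d_{M-L}$ coefficients, and no model need be correct. If $\lambda=2$, $d_M=n$ and $L=M/2$, it asks only that the upper half of the basis carry signal energy at most $\sigma^2/8$.

\begin{corollary}\label{cor:sharp}
Suppose $\lambda>1$ and the common gap satisfies $\Delta\ge4/(2-\tau)$. There are constants $C,c>0$, depending only on $(\lambda,\Delta)$, such that
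\[
\Gamma_\infty-Ce^{-cL}\ \le\ \inf_{f\in\mathcal F_L}G_M(f)\ \le\ G_M(0)\ \le\ \Gamma_\infty .
\]
\end{corollary}

For example, $\Gamma_\infty\approx1.10$ when $\lambda=2$, $\tau=1$ and $\Delta=4$. Some condition on the last models is unavoidable, since $G_M(f)$ can tend to zero when all $M$ blocks carry strong signal (Lemma \ref{lem:spike}).

\begin{remark}
For gaps of at least $5/(2-\tau)$, \citet[Theorem 4.1]{ckt} state the bound $G_M(f)\ge C\tau(2-\tau)d_1^2/(d_1+n\|f\|^2/\sigma^2)$. For a signal of fixed nonzero norm, Corollary \ref{cor:sharp} is larger by a factor of order $n$. Their constant $C$ also cannot be universal as printed, because $G_M(0)=\Gamma_M\to0$ as $\lambda\to\infty$; the event $\hat m=0$ has to be accounted for. This does not affect their strict domination theorem.
\end{remark}

Equal spacing is needed only to identify the sharp constant.

\begin{theorem}\label{thm:unequal}
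Suppose $\lambda>1$ and $\Delta_k\ge4/(2-\tau)$ for all $k$. There is $\beta_\lambda>0$, depending only on $\lambda$, such that for every $f$,
\[
G_M(f)\ge4\tau\beta_\lambda\,\P(\hat m<M)\min_{1\le k\le M}\Delta_k\,p_{\Delta_k}(\lambda\Delta_k).
\]
\end{theorem}

\subsection{Connections to Search Degrees of Freedom}

Following \citet{tibs}, let
\[
\sdf(\fb)=\sigma^{-2}\sum_{i=1}^n\mathrm{cov}\big(y_i,\fb(\mathbf x_i)\big)-\E[d_{\hat m}].
\]
When $\lambda=2$, the minimized $C_p$ estimate understates the risk of $\fb$ by $2\sigma^2\sdf(\fb)/n$ on average. This quantity is known to be nonnegative \citep{mh,tr}. We identify how small it can be. Put
\[
\kappa_m(t)=\Delta\,p_{m\Delta}(tm\Delta),\qquad s_L=2\lambda\sum_{m=1}^L\kappa_m(\lambda).
\]

\begin{theorem}\label{thm:sdf}
For every common gap $\Delta\ge1$, every $\lambda>0$ and every $f$,
\[
\sdf(\fb)\ge\E[s_{M-\hat m}].
\]
When $f=0$, we have $\sdf(\fb)=s_M$.
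\end{theorem}

For $\lambda=2$ and $\Delta=1$, we have $s_\infty\approx1.6$. Thus, unless it selects one of the last models, $C_p$ is optimistic by at least about $3.2\,\sigma^2/n$ at every signal.

\section{Stacking with Small Gaps}

Breiman's examples of nested models add one regressor, or one split, at a time. \citet[Remark 2]{ckt} leave open whether their gap condition is necessary. For a common gap it is, and it is also the exact condition for pure noise to be least favorable.

\begin{theorem}\label{thm:fail}
Suppose $\lambda\ge2$ and the common gap satisfies $\Delta<4/(2-\tau)$.
\begin{enumerate}[(i)]
\item For every $M$, there is an $f$ with $G_M(f)<0$.
\item There are $a,\delta>0$ such that $G_M(f)\le\Gamma_\infty-\delta$ for every $M$, whenever $f$ lies in the first model and $n\|f\|^2/\sigma^2=a^2$.
\item There is $\lambda_0(\tau,\Delta)$ such that, if $\lambda\ge\lambda_0$, then $G_M(f)<0$ for every $M$, whenever $f$ lies in the first model and $n\|f\|^2/\sigma^2=4\lambda\Delta$.
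\end{enumerate}
\end{theorem}

Part (iii) applies to BIC for all large $n$, and its signal belongs to $\mathcal F_L$ for every $L<M$. One might expect the same failure for AIC. With unit gaps, \eqref{eq:stack} can apply arbitrarily many one-dimensional James--Stein factors to strong coefficients, and each of these increases the risk. However, their total cost is bounded, and for AIC it is outweighed by the saving in search degrees of freedom.

\begin{theorem}\label{thm:aic}
Let $\lambda=2$. Suppose that $\Delta=1$ and $\tau\le1/3$, or $\Delta=2$ and $\tau\le1/2$, or $\Delta=3$ and $\tau\le1$. Then for every $M$ and $f$,
\begin{equation}\label{eq:aic}
G_M(f)\ \ge\ \tau\Big(\frac1{10}-2\,\P\big(d_{\hat m}>d_M-25\big)\Big).
\end{equation}
In particular, $G_M(f)\ge\tau/20$ on $\mathcal F_L$ once $L$ exceeds an absolute constant.

Moreover, if $\Delta=1$, $\tau\le2/3$ and $\lambda\ge2$, then $G_M(f)\ge-0.82\,\tau(2+3\tau)/\sqrt\lambda$ for every $M$ and $f$.
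\end{theorem}

The simulations of \citet{ckt} use $\Delta=3$, $\tau=1$ and $\lambda=2$. By Theorem \ref{thm:fail}(i), stacking does not dominate AIC uniformly for those parameters. Theorem \ref{thm:aic} supplies a guarantee for them.

\section{Reduction to a Random Walk}\label{sec:walk}

Choose an orthonormal basis adapted to the nested spaces. Let $z_k\in\mathbb R^{\Delta_k}$ be the $k$-th block of coefficients of $y$, multiplied by $\sqrt n/\sigma$. The blocks $z_k\sim N(\theta_k,I)$ are independent. Put
\[
X_k=|z_k|^2,\qquad S_k=X_1+\dots+X_k,\qquad Y_k=Y_k(t)=S_k-td_k .
\]
For each $t$, the index $\hat m(t)$ is the almost surely unique maximizer of the walk $Y$.

Consider the least concave majorant of the points $(d_k,S_k)$, $0\le k\le M$. Its slope on $(d_{k-1},d_k)$ is $T_k=1/\hat\gamma_k$. If $i<k$ are consecutive vertices, we call $(i,k)$ a \emph{face}, with dimension $D=d_k-d_i$ and slope $T=(S_k-S_i)/D$. As $t$ decreases through $T$, the selected index jumps from $i$ to $k$. In these coordinates, stacking estimates $\theta_k$ by $(1-\tau/T_k)\one(T_k>\lambda)z_k$, and selection is the case $\tau=0$.

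Define
\[
a_i(t)=\P(Y_j<Y_i\text{ for all }j<i),\qquad b_k(t)=\P(Y_j<Y_k\text{ for all }j>k).
\]
Let $e_{ik}(t)$ be the subprobability density of $(S_k-S_i)/(d_k-d_i)$ on the event that all points strictly between $i$ and $k$ lie below the chord from $i$ to $k$. These functions are continuous in $t>0$. For $e_{ik}$ this follows by using polar coordinates, since the chord event depends only on the direction of $(z_{i+1},\dots,z_k)$.

Almost surely, $(i,k)$ is a face exactly when all other points lie below the line through points $i$ and $k$. By independence, the slope of this face has subprobability density
\begin{equation}\label{eq:factor}
\rho_{ik}(t)=a_i(t)e_{ik}(t)b_k(t)=\P(\hat m(t)=i)\,r_{ik}(t),
\qquad r_{ik}(t)=\frac{e_{ik}(t)b_k(t)}{b_i(t)},
\end{equation}
where we used $\P(\hat m(t)=i)=a_i(t)b_i(t)$. We think of $r_{ik}$ as the rate of jumps from $i$ to $k$. Write $\rho_m=\sum_i\rho_{i,i+m}$ and $\rho=\sum_m\rho_m$.

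The proofs have three steps. The first expresses the gain through the faces. With $(2\tau/\lambda)\sdf(\fb)$ as its last term, identity \eqref{eq:identity} is due to \citet{ckt}. We give a short derivation that also identifies this term as a jump intensity.

\begin{lemma}\label{lem:identity}
For arbitrary gaps, $\sdf(\fb)=2\lambda\rho(\lambda)$ and
\begin{equation}\label{eq:identity}
G_M(f)=\tau\,\E\Bigg[\sum_{\text{faces with }T>\lambda}\frac{(2-\tau)D-4}{T}\Bigg]+4\tau\rho(\lambda).
\end{equation}
\end{lemma}

The second step is the comparison with pure noise. A superscript $0$ denotes the value at $f=0$. An individual rate $r_{ik}$ can be much smaller than $r^0_{ik}$, because a strong signal after block $k$ makes selection jump past $k$. Suitably weighted sums of the rates, however, can only increase.

\begin{lemma}\label{lem:compare}
Fix arbitrary gaps, $t>0$ and $i<M$. If $w_k\ge0$ and $(d_k-d_i)w_k$ is nondecreasing in $k>i$, then for every $f$,
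\[
\sum_{k>i}w_k\,r_{ik}(t)\ \ge\ \sum_{k>i}w_k\,r^0_{ik}(t).
\]
\end{lemma}

The third step is needed only for small gaps, where short faces contribute negatively to \eqref{eq:identity}. Their intensity has a bound that depends on neither $f$ nor $M$.

\begin{lemma}\label{lem:short}
Let $t\ge2$. If $\Delta=1$ and $\tau\le2/3$, then
\[
(2+\tau)\rho_1(t)+2\tau\rho_2(t)\le0.41\,(2+3\tau)/\sqrt t .
\]
If $\Delta=2$, then $\rho_1(t)\le0.61\sqrt{2/t}$. If $\Delta=3$, then $\rho_1(t)\le0.45\sqrt{3/t}$.
\end{lemma}

\section{Relationship to Earlier Work}

\subsection{Averaging Versus Selection}

The closest work is \citet{ckt}. Earlier, \citet{hansen} used gaps of at least four to compare Mallows averaging with the largest model. \citet{py} and \citet{xz} compare the \emph{oracle} average with the \emph{oracle} single model. \citet{cy} characterize when that oracle gain is substantial, in terms of the risk contributed by coefficients near the noise level. The gain studied here has a different source. It compares two implementable estimators in finite samples, and it persists when every coefficient is either zero or very large.

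\subsection{The Cost of Search}

\citet{shibata} and \citet{woodroofe} analyzed the overfitting of AIC through the fluctuation theory of \citet{spitzer}, which applies because the increments beyond the true model are identically distributed in the limit. \citet{ap} describe the faces of the concave majorant for such walks. Our formulas at $f=0$ are instances of this classical theory. What we add is that they give lower bounds at every signal, where the increments are no longer exchangeable.

\citet{mh} express the extra degrees of freedom of a discontinuous estimator as a boundary integral, and for lasso-OLS they relate it to a derivative along the penalty path. The first formula in Lemma \ref{lem:identity} is in that spirit. \citet{tr} and \citet{cad} give upper bounds on excess optimism, which Theorem \ref{thm:sdf} complements. Lemma \ref{lem:compare} uses known closure properties of the reversed hazard rate order \citep{ks,caperaa,ss}, which we reprove in the form we need.

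\section{Discussion and Conclusion}

The James--Stein part of the gain from stacking can vanish as the signal grows. The cost of deciding where to stop remains, and stacking always recovers a fraction $\tau/\lambda$ of the search degrees of freedom. This is why the total gain has a positive floor when enough models are left unused.

Our results assume Gaussian errors, a known variance and a fixed sequence of models. The constant in Corollary \ref{cor:sharp} is sharp, but we do not claim this for the constants in Theorem \ref{thm:aic}. In particular, we have not determined whether a positive floor exists for AIC when $\Delta=\tau=1$. Nor have we found the largest $\lambda$ for which one exists with unit gaps.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We use the notation of Section \ref{sec:walk}. The component of $f$ outside the largest model contributes equally to both risks, so we ignore it.

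\begin{proof}[Proof of Lemma \ref{lem:identity}]
Allow $\tau=0$. For $\epsilon>0$, put $\eta(t)=(1-\tau/t)\min\{1,(t-\lambda)_+/\epsilon\}$ and $\delta(z)=(\eta(T_k)z_k)_{k\le M}$. Each $T_k$ is a max-min of quadratic forms, so $\delta$ is locally Lipschitz. Off a null set, the faces are locally constant. If a scalar coordinate $x$ of $z$ belongs to a face with dimension $D$ and slope $T$, the corresponding diagonal derivative of $\delta$ is $\eta(T)+2\eta'(T)x^2/D$. This is bounded, since $x^2/D\le T$. Summing over coordinates,
\[
\operatorname{div}\delta=\sum_{\text{faces}}\big(D\eta(T)+2T\eta'(T)\big),
\qquad |z-\delta|^2=\sum_{\text{faces}}DT(1-\eta(T))^2 .
\]
Stein's formula \citep{stein} and $\E|z|^2=|\theta|^2+d_M$ now give
\[
\E|\delta-\theta|^2=|\theta|^2+\E\sum_{\text{faces}}\Big(DT\big(\eta(T)^2-2\eta(T)\big)+2D\eta(T)\Big)+4\int t\eta'(t)\rho(t)\,dt .
\]
Let $\epsilon\downarrow0$. By continuity of $\rho$, the integral tends to $(\lambda-\tau)\rho(\lambda)+\tau\int_\lambda^\infty\rho(t)\,dt/t$. The other terms converge by dominated convergence. The limiting risk is
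\[
|\theta|^2+\E\sum_{\text{faces with }T>\lambda}\Big(2D-DT-\tau\,\frac{(2-\tau)D-4}{T}\Big)+4(\lambda-\tau)\rho(\lambda).
\]
Subtracting this from its value at $\tau=0$ proves \eqref{eq:identity}. For $\tau=0$, the same limit in $\E[(z-\theta)\cdot\delta]=\E[\operatorname{div}\delta]$ shows that $\fb$ has $\E[d_{\hat m}]+2\lambda\rho(\lambda)$ degrees of freedom.
\end{proof}

For the comparison lemma, let $\mathcal C$ be the class of nonzero, log-concave distribution functions of subprobability measures on $\mathbb R$. We use the same letter for a measure and its distribution function. Write $F\preceq G$ if
\[
F(s)G(s')\ge F(s')G(s)\qquad\text{for all }s<s'.
\]
This says that $G/F$ is nondecreasing, and it is a transitive relation. A distribution function $F$ is log-concave exactly when $F\preceq F(\cdot-c)$ for all $c>0$. We work with distribution functions because the $\chi^2_1$ density is not log-concave.

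\begin{lemma}\label{lem:closure}
Each of the following maps preserves $\mathcal C$ and the order $\preceq$:
\begin{enumerate}[(i)]
\item $F\mapsto F*H$, where $H\in\mathcal C$ and $*$ is convolution of measures;
\item $F\mapsto F(\min\{\cdot,0\})$, for functions with $F(0)>0$;
\item $F\mapsto F(\cdot)\one(\cdot\ge0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (ii) and (iii) are immediate from the definitions. For (i), let $F\preceq G$ and $s<s'$, and put $v(x)=H(s'-x)$. By log-concavity, $H(s-x)=\omega(x)v(x)$ for a nonincreasing function $\omega$ with values in $[0,1]$. We must show that
\[
\int\omega v\,dF\int v\,dG\ \ge\ \int v\,dF\int\omega v\,dG .
\]
Since $\omega$ is a mixture of indicators of lower half-lines $I$, it suffices to show that
\[
\int_Iv\,dF\int_{I^c}v\,dG\ \ge\ \int_Iv\,dG\int_{I^c}v\,dF .
\]
The function $v$ is also such a mixture. It therefore suffices to show, for lower half-lines $I,J,K$, that
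\[
F(I\cap J)\,G(K\setminus I)\ \ge\ G(I\cap J)\,F(K\setminus I).
\]
Both sides vanish if $K\subseteq I$. They also vanish if $F(I)=0$, which forces $G(I)=0$. Otherwise put $q=G(I)/F(I)$. The order gives $G(I\cap J)\le qF(I\cap J)$ and $G(K)\ge qF(K)$. The latter implies $G(K\setminus I)\ge qF(K\setminus I)$, and the inequality follows.

Thus convolution with $H$ preserves the order. Applying this to $G=F(\cdot-c)$ shows that it also preserves log-concavity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
The rates $r_{ik}$ involve only the blocks after $i$, so we may take $i=0$. For $1\le j\le M$, define
\[
B_j(s)=\P\big(Y_l\le0\text{ for }1\le l<j,\ \ Y_l\le s\text{ for }j\le l\le M\big).
\]
Then $B_j(0)=b_0(t)>0$. Splitting according to the location $k$ of $\max_{l\ge j}Y_l$ gives
\[
B_j(s)=\sum_{k\ge j}b_k(t)\,\P\big(Y_l\le0\text{ for }1\le l<j,\ \ Y_l<Y_k\text{ for }j\le l<k,\ \ Y_k\le s\big).
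\]
As a function of $s$, the last probability has a density given by an integral over the sphere $S_k=td_k+s$. By dominated convergence, this density is continuous at $s=0$. At that point the constraints reduce, up to a null set of directions, to the chord event for $(0,k)$. The density there is therefore $e_{0k}(t)/d_k$, and
\begin{equation}\label{eq:hazard}
(\log B_j)'(0)=\sum_{k\ge j}\frac{r_{0k}(t)}{d_k}.
\end{equation}

We claim that $B_j^0\preceq B_j$. Let $F_k$ be the distribution function of $X_k-t\Delta_k$. The set $\{(z,x):|z|^2\le x\}$ is convex, and marginals of log-concave functions are log-concave \citep{prekopa}. Hence $F_k$ and $F_k^0$ belong to $\mathcal C$. The ratio of a noncentral chi-squared density to the central one is a power series with nonnegative coefficients, so it is nondecreasing. Integrating gives $F_k^0\preceq F_k$.

Starting from $U_0(s)=W_M(s)=\one(s\ge0)$, define
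\[
U_k(s)=(U_{k-1}*F_k)(\min\{s,0\}),\qquad W_{k-1}(s)=(F_k*W_k)(s)\,\one(s\ge0).
\]
By induction,
\[
U_k(s)=\P(Y_1\le0,\dots,Y_k\le0,\ Y_k\le s),\qquad
W_k(s)=\P\Big(\max_{l\ge k}(Y_l-Y_k)\le s\Big).
\]
By independence, $B_j=U_{j-1}*F_j*W_j$. Thus $B_j$ is built from $F_1,\dots,F_M$ by the operations of Lemma \ref{lem:closure}. Replacing $F_k^0$ by $F_k$ one index at a time proves the claim.

By \eqref{eq:hazard}, the claim gives $\sum_{k\ge j}r_{0k}/d_k\ge\sum_{k\ge j}r^0_{0k}/d_k$ for every $j$. Multiply this by $d_jw_j-d_{j-1}w_{j-1}\ge0$, where $d_0w_0=0$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:sdf}]
First let $f=0$, so that the $X_k$ are i.i.d. Almost surely, exactly one cyclic shift of $m$ consecutive increments stays below its chord \citep[Theorem 2.1]{spitzer}. Cyclic shifts preserve both the joint law and the sum, so
\[
e^0_{i,i+m}(t)=\frac1m\cdot m\Delta\,p_{m\Delta}(tm\Delta)=\kappa_m(t).
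\]
The product $a_i^0b^0_{i+m}$ is the probability that a walk of $M-m$ steps is maximized at $i$. These probabilities sum to one. Also $b^0_{i+m}\ge b^0_i$, because the former imposes the same constraints on a shorter walk. Hence
\begin{equation}\label{eq:null}
\rho_m^0(t)=\kappa_m(t)\quad(m\le M),\qquad r^0_{i,i+m}(t)\ge\kappa_m(t)\quad(i+m\le M).
\end{equation}

Now let $f$ be arbitrary, let $w(m)\ge0$ be nondecreasing, and let $t\ge\lambda$. By \eqref{eq:factor}, Lemma \ref{lem:compare} and \eqref{eq:null},
\begin{equation}\label{eq:key}
\begin{aligned}
\sum_mw(m)\rho_m(t)&\ge\sum_i\P(\hat m(t)=i)\sum_{m\le M-i}w(m)\kappa_m(t)\\
&\ge\sum_mw(m)\kappa_m(t)\,\P(\hat m\le M-m).
\end{aligned}
\end{equation}
The second step uses $\hat m(t)\le\hat m$. Taking $w=1$ and $t=\lambda$, Theorem \ref{thm:sdf} follows from Lemma \ref{lem:identity}, \eqref{eq:null} and \eqref{eq:key}.

For Theorem \ref{thm:main}, put $\ell(m)=(2-\tau)m\Delta-4$. Identity \eqref{eq:identity} reads
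\begin{equation}\label{eq:gain}
\frac{G_M(f)}{\tau}=\int_\lambda^\infty\sum_m\ell(m)\rho_m(t)\,\frac{dt}{t}+4\sum_m\rho_m(\lambda).
\end{equation}
Integrating $p_D'(x)=\big(\frac{D-2}{2x}-\frac12\big)p_D(x)$ over $(\lambda D,\infty)$ gives
\[
(2D-4)\int_{\lambda D}^\infty\frac{p_D(x)}{x}\,dx+4p_D(\lambda D)=2\,\P(\chi_D^2>\lambda D).
\]
With $D=m\Delta$, this shows that \eqref{eq:g} can be written as
\begin{equation}\label{eq:galt}
\frac{g_m}{\tau}=\ell(m)\int_\lambda^\infty\kappa_m(t)\,\frac{dt}{t}+4\kappa_m(\lambda).
\end{equation}
Together with \eqref{eq:null} and \eqref{eq:gain}, this proves $G_M(0)=\Gamma_M$. If $\Delta\ge4/(2-\tau)$, then $\ell$ is nonnegative and increasing. Applying \eqref{eq:key} with $w=\ell$ and with $w=1$ gives
\[
G_M(f)\ge\sum_mg_m\,\P(\hat m\le M-m)=\E[\Gamma_{M-\hat m}].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
If $\hat m=M-L+j$ with $j\ge1$, then $S_{M-L+j}-S_{M-L}\ge\lambda j\Delta$. For $f\in\mathcal F_L$ and $j>L/2$, the left side is chi-squared with $D=j\Delta$ degrees of freedom and noncentrality $\nu\le(\lambda-1)D/2$. For $0<s<1/2$, Chernoff's bound on the probability of this inequality is
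\[
\exp\Big(-s\lambda D-\frac D2\log(1-2s)+\frac{s\nu}{1-2s}\Big).
\]
For a small $s$ depending only on $\lambda$, this is at most $e^{-cD}$. Summing over $j$ shows that, for any common gap,
\begin{equation}\label{eq:tail}
\sup_{f\in\mathcal F_L}\P(M-\hat m<L/2)\le Ce^{-cL}.
\end{equation}
Likewise $g_m\le4\Delta\,\P(\chi^2_{m\Delta}>\lambda m\Delta)\le Ce^{-cm}$. The lower bound now follows from \eqref{eq:main}. The upper bounds hold because $0\in\mathcal F_L$ and $G_M(0)=\Gamma_M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unequal}]
Let $\beta_\lambda$ be the probability that a random walk with i.i.d.\ increments $\chi^2_1-\lambda$ stays negative forever. It is positive because the drift is negative. At $f=0$, the walk $Y$ is such a walk observed at the times $d_k$, so $b_k^0(\lambda)\ge\beta_\lambda$ for all $k$. For $i<M$, Lemma \ref{lem:compare} with $w_k=1$ gives
\[
\sum_{k>i}r_{ik}(\lambda)\ge r^0_{i,i+1}(\lambda)\ge\beta_\lambda\,\Delta_{i+1}\,p_{\Delta_{i+1}}(\lambda\Delta_{i+1}).
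\]
Insert this into \eqref{eq:factor}, and drop the first term of \eqref{eq:identity}, which is nonnegative.
\end{proof}

Theorem \ref{thm:fail} rests on the following expansion for strong, well separated blocks.

\begin{lemma}\label{lem:spike}
Fix $\tau$, a common gap $\Delta$, and $j\ge1$. Let $|\theta_k|=(j+1-k)a$ for $k\le j$, and let $\theta_k=0$ for $k>j$. As $a\to\infty$, uniformly over $M\ge j$ and $2\le\lambda\le a^2/(4\Delta)$,
\[
G_M(f)=\Gamma_{M-j}+\frac{\tau\Delta\big((2-\tau)\Delta-4\big)}{a^2}\sum_{i=1}^j\frac1{i^2}+o(a^{-2}).
\]
\end{lemma}

\begin{proof}
Split the data into $j$ one-block problems and one pure-noise problem with $M-j$ blocks. Let $\Omega$ be the event that $|z_k-\theta_k|<a/2$ for all $k\le j$ and $S_k-S_j<(k-j)a^2/4$ for all $k>j$. Chernoff's bound gives $\P(\Omega^c)\le Ce^{-ca^2}$, uniformly in $M$. On $\Omega$ we have $X_1>\dots>X_j>a^2/4$, so the concave majorant is the concatenation of the majorants of the separate problems. Each of the two estimators therefore agrees on $\Omega$ with its separately computed version.

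All four estimators multiply the blocks by factors in $[0,1]$. If the last block retained by one of them is $k>j$, then $S_k-S_j\ge2(k-j)\Delta$. Hence each loss is at most $2|\theta|^2+2S_j+2N$, where
\[
N=\sum_{k>j}(S_k-S_j)\,\one\big(S_k-S_j\ge2(k-j)\Delta\big).
\]
The $L^2$ norms of the summands decay geometrically, so $\E N^2\le C$. By Cauchy--Schwarz, $G_M(f)$ differs from the sum of the separate gains by $O(a^2e^{-ca^2/2})$.

The pure-noise problem has gain $\Gamma_{M-j}$. Let $q_k$ be the density of $X_k$. By \eqref{eq:identity}, the $k$-th one-block problem has gain
\[
\tau\Delta\big((2-\tau)\Delta-4\big)\,\E\big[X_k^{-1}\one(X_k>\lambda\Delta)\big]+4\tau\Delta\,q_k(\lambda\Delta).
\]
Since $\sqrt2\le\sqrt{\lambda\Delta}\le a/2$, polar coordinates give $q_k(\lambda\Delta)\le Ca^\Delta e^{-a^2/8}$. The expectation is $(1+o(1))|\theta_k|^{-2}$, because $X_k/|\theta_k|^2\to1$ in probability, the integrand is at most $1/2$, and $\P(X_k\le|\theta_k|^2/4)$ is exponentially small in $a^2$.
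\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
The coefficient of $a^{-2}$ in Lemma \ref{lem:spike} is negative. For (i), take $j=M$ and $a$ large. For (ii), take $j=1$ and $a$ large. For (iii), take $j=1$ and $a^2=4\lambda\Delta$, and let $\lambda\to\infty$. The negative term is then of order $1/\lambda$, whereas $\Gamma_\infty\le4\Delta\sum_m\P(\chi^2_{m\Delta}>\lambda m\Delta)$ is exponentially small in $\lambda$.
\end{proof}

To bound the intensity of short faces, we need a density estimate.

\begin{lemma}\label{lem:density}
Let $z\sim N(\theta,I_\Delta)$ with $\Delta\in\{1,2,3\}$. At every $r\ge\sqrt{2\Delta}$, the density of $|z|$ is at most $c_\Delta$, where $c_1=0.41$, $c_2=0.61$ and $c_3=0.45$.
\end{lemma}

\begin{proof}
Put $a=|\theta|$ and $s=r-a$.

For $\Delta=1$, the density is $\phi(s)+\phi(2r-s)$. If $s\le0.1$, this is at most $\phi(0)+\phi(2\sqrt2-0.1)<0.41$. If $s\ge\sqrt2$, it is at most $2\phi(\sqrt2)<0.3$. In between, it is at most $\phi(s)+\phi(2\sqrt2-s)$, which has logarithmic derivative
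\[
-s+\frac{2\sqrt2}{1+e^{4-2\sqrt2s}}.
\]
This derivative is convex on $[0.1,\sqrt2]$, negative at $0.1$ and zero at $\sqrt2$. The bound is therefore largest at $s=0.1$, where it is below $0.41$.

For $\Delta=2$, the law of $|z|^2$ is a mixture of the laws $\chi^2_{2j+2}$, $j\ge0$. The density of $|z|$ is thus at most $r\max_je^{-\mu}\mu^j/j!$, where $\mu=r^2/2$. Every Poisson$(\mu)$ point probability is at most $(2e\mu)^{-1/2}$ \citep{bhj}, which gives the bound $e^{-1/2}<0.61$.

For $\Delta=3$, the density is
\[
\frac ra\big(\phi(r-a)-\phi(r+a)\big)=2r\phi(r)e^{-a^2/2}\,\frac{\sinh(ra)}a .
\]
Its logarithmic derivative in $a$ is $r\mathcal L(ra)-a$, where $\mathcal L(x)=\coth x-1/x$ is concave on $[0,\infty)$ with $\mathcal L(0)=0$. For $a\le1$ we have $r\mathcal L(ra)\ge ar\mathcal L(r)\ge a(r-1)\ge a$, so we may assume $a\ge1$. If $s\le0$, the density is at most $\phi(0)$. If $s>0$, it is at most
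\[
\Big(1+\frac{s}{\max\{1,\sqrt6-s\}}\Big)\phi(s).
\]
Differentiating on either side of $\sqrt6-1$ shows that this is largest at $s=(\sqrt6-\sqrt2)/2$, where it is less than $0.443$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:short}]
Fix $t\ge2$. For $i<k$, let $V_{ik}$ be the event that
\[
Y_j<Y_i\ \ (j<i),\qquad Y_j<\min\{Y_i,Y_k\}\ \ (i<j<k),\qquad Y_j<Y_k\ \ (j>k).
\]
Almost surely, at most two of these events occur. Indeed, on $V_{ik}$, either $k=\hat m(t)$ and $i$ maximizes $Y$ before $k$, or $i=\hat m(t)$ and $k$ maximizes $Y$ after $i$. Hence
\begin{equation}\label{eq:two}
\sum_{i<k}\P(V_{ik})\le2 .
\end{equation}
By Lemma \ref{lem:density}, the density of $X_k$ satisfies $q_k(x)\le c_\Delta/(2\sqrt{t\Delta})$ for $x\ge t\Delta$. In particular,
\[
e_{k-1,k}(t)=\Delta q_k(t\Delta)\le\zeta,\qquad\text{where }\zeta=\frac{c_\Delta}{2}\sqrt{\Delta/t}.
\]
Since $\P(V_{k-1,k})=a_{k-1}b_k$, we obtain
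\begin{equation}\label{eq:rho1}
\rho_1(t)\le\zeta\sum_k\P(V_{k-1,k})\le2\zeta .
\end{equation}
This proves the claims for $\Delta=2$ and $\Delta=3$.

Now let $\Delta=1$, and put $\pi_k=\P(X_k>t)$. For two increments with mean $t$, the chord event says that the first is less than $t$. Thus
\[
e_{k-1,k+1}(t)=2\,\E\big[q_{k+1}(2t-X_k)\one(X_k<t)\big]\le2\zeta(1-\pi_k).
\]
Moreover,
\begin{align*}
a_{k-1}(1-\pi_k)\,\pi_{k+1}\,b_{k+1}&=\P(V_{k-1,k+1}),\\
a_{k-1}(1-\pi_k)(1-\pi_{k+1})\,b_{k+1}&\le\P(\hat m(t)=k-1).
\end{align*}
Adding these and summing over $k$ gives $\rho_2(t)\le2\zeta\big(1+\sum_k\P(V_{k-1,k+1})\big)$. Since $4\tau\le2+\tau$, combining this with \eqref{eq:two} and the first inequality in \eqref{eq:rho1} yields
\[
(2+\tau)\rho_1(t)+2\tau\rho_2(t)\le\zeta\big(2(2+\tau)+4\tau\big)=c_1(2+3\tau)/\sqrt t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aic}]
In \eqref{eq:gain}, split $\ell=\ell_+-\ell_-$ into its positive and negative parts. If $\Delta=1$ and $\tau\le2/3$, then $\ell_-(1)=2+\tau$, $\ell_-(2)=2\tau$, and $\ell_-(m)=0$ for $m\ge3$. Lemma \ref{lem:short} gives
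\begin{equation}\label{eq:neg}
\int_\lambda^\infty\sum_m\ell_-(m)\rho_m(t)\,\frac{dt}t\le\frac{0.82\,(2+3\tau)}{\sqrt\lambda},
\end{equation}
which proves the last assertion of the theorem.

Now let $\lambda=2$. For $\Delta=1$ and $\tau\le1/3$, the right side of \eqref{eq:neg} is at most $1.74$. In the other two cases, $\ell_-(1)\le1$ and $\ell_-(m)=0$ for $m\ge2$, so the integral in \eqref{eq:neg} is at most $c_\Delta\sqrt{2\Delta}$. These bounds are listed as $K^-$ in the table below.

Apply \eqref{eq:key} with $w=\ell_+$ and with $w=1$ to obtain
\[
\frac{G_M(f)}\tau\ge\sum_mh_m\,\P(\hat m\le M-m)-K^-,
\qquad h_m=\ell_+(m)\int_2^\infty\kappa_m(t)\,\frac{dt}t+4\kappa_m(2).
\]
Let $m_0=2$ if $\Delta=1$, and $m_0=1$ otherwise. For $m\le m_0$ we use $h_m\ge4\kappa_m(2)$. For $m>m_0$, equations \eqref{eq:galt} and \eqref{eq:g} give
\[
h_m=g_m/\tau\ge\Delta(2-\tau/2)\,\P(\chi^2_{m\Delta}>2m\Delta).
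\]
Therefore $\sum_{m\Delta\le25}h_m\ge Q_1+\Delta(2-\tau/2)Q_2$, where
\[
Q_1=4\sum_{m\le m_0}\kappa_m(2),\qquad Q_2=\sum_{m_0<m\le25/\Delta}\P(\chi^2_{m\Delta}>2m\Delta).
\]
These are finite sums of central chi-squared densities and tail probabilities. Their values, and the resulting lower bound $K^+$ on $\sum_{m\Delta\le25}h_m$, are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\Delta$ & $\tau\le$ & $Q_1$ & $Q_2$ & $K^+$ & $K^-$\\
\midrule
1 & $1/3$ & $2e^{-1}/\sqrt\pi+2e^{-2}>0.685$ & $>0.63$ & $1.84$ & $1.74$\\
2 & $1/2$ & $4e^{-2}>0.541$ & $>0.28$ & $1.52$ & $1.22$\\
3 & $1$ & $12e^{-3}\sqrt{3/\pi}>0.583$ & $>0.14$ & $1.21$ & $1.11$\\
\bottomrule
\end{tabular}
\end{center}
If $d_{\hat m}\le d_M-25$, then $\hat m\le M-m$ whenever $m\Delta\le25$. Hence
\[
G_M(f)/\tau\ \ge\ K^+\,\P(d_{\hat m}\le d_M-25)-K^- .
\]
In every row, $K^+-K^-\ge1/10$ and $K^+\le2$. This proves \eqref{eq:aic}. The assertion about $\mathcal F_L$ follows from \eqref{eq:tail}.
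\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramson and Pitman(2011)]{ap}
J.~Abramson and J.~Pitman. Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing}, 20, 2011.

\bibitem[Barbour et al.(1992)]{bhj}
A.~D. Barbour, L.~Holst, and S.~Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Stacked regressions. \emph{Machine Learning}, 24, 1996.

\bibitem[Cap\'era\`a(1988)]{caperaa}
P.~Cap\'era\`a. Tail ordering and asymptotic efficiency of rank tests. \emph{Annals of Statistics}, 16, 1988.

\bibitem[Cauchois et al.(2021)]{cad}
M.~Cauchois, A.~Ali, and J.~Duchi. A comment and erratum on ``Excess optimism: How biased is the apparent error of an estimator tuned by SURE?'' arXiv:2112.14353, 2021.

\bibitem[Chen et al.(2023)]{ckt}
X.~Chen, J.~M. Klusowski, and Y.~S. Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2023.

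\bibitem[Cui and Yang(2026)]{cy}
G.~Cui and Y.~Yang. Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189, 2026.

\bibitem[Hansen(2014)]{hansen}
B.~E. Hansen. Model averaging, asymptotic risk, and regressor groups. \emph{Quantitative Economics}, 5, 2014.

\bibitem[Keilson and Sumita(1982)]{ks}
J.~Keilson and U.~Sumita. Uniform stochastic ordering and related inequalities. \emph{Canadian Journal of Statistics}, 10, 1982.

\bibitem[Mikkelsen and Hansen(2018)]{mh}
F.~R. Mikkelsen and N.~R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54, 2018.

\bibitem[Peng and Yang(2022)]{py}
J.~Peng and Y.~Yang. On improvability of model selection by model averaging. \emph{Journal of Econometrics}, 229, 2022.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

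\bibitem[Shaked and Shanthikumar(2007)]{ss}
M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem[Shibata(1976)]{shibata}
R.~Shibata. Selection of the order of an autoregressive model by Akaike's information criterion. \emph{Biometrika}, 63, 1976.

\bibitem[Spitzer(1956)]{spitzer}
F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82, 1956.

\bibitem[Stein(1981)]{stein}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1981.

\bibitem[Tibshirani(2015)]{tibs}
R.~J. Tibshirani. Degrees of freedom and model search. \emph{Statistica Sinica}, 25, 2015.

\bibitem[Tibshirani and Rosset(2019)]{tr}
R.~J. Tibshirani and S.~Rosset. Excess optimism: How biased is the apparent error of an estimator tuned by SURE? \emph{Journal of the American Statistical Association}, 114, 2019.

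\bibitem[Wolpert(1992)]{wolpert}
D.~H. Wolpert. Stacked generalization. \emph{Neural Networks}, 5, 1992.

\bibitem[Woodroofe(1982)]{woodroofe}
M.~Woodroofe. On model selection and the arc sine laws. \emph{Annals of Statistics}, 10, 1982.

\bibitem[Xu and Zhang(2022)]{xz}
W.~Xu and X.~Zhang. From model selection to model averaging: A comparison for nested linear models. arXiv:2202.11978, 2022.

\end{thebibliography}

\end{document}
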